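# Treewidth and the cost of finding sparse and constraint-style preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constraint preconditioner for the matrix $\begin{bmatrix}A&B^T\\B&-C\end{bmatrix}$ replaces $A$ by a sparse symmetric matrix $G$, which may be singular or indefinite. We ask how many products with $A$ are needed to find a nearly optimal $G$ of prescribed sparsity, when the reduced Hessian is positive definite and other computation is free. Let $t$ be the treewidth of the preconditioner. Given a bound $\bar\kappa$ on the optimal condition number and a crude initial preconditioner, a randomized algorithm comes within any fixed factor of the optimum using $(t+1)\bar\kappa^{3/2}$ products, up to logarithmic factors. We prove converses for sparsity patterns without constraints, and for diagonal $G$ with network constraints and small $C$. In both settings a $k\times k$ grid minor forces $k/48-2$ products, even if the optimal condition number is arbitrarily close to 1 and only a rough solution of one system is wanted. For bounded optimal and polynomial initial condition numbers, and up to logarithmic factors, the cost is therefore $t$ for planar patterns and planar networks. In the same regime, the worst-case cost for diagonal $G$ with $m$ constraints is $m$.

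**Key words.** preconditioning, saddle point problems, probing, matrix–vector complexity, treewidth

**AMS subject classifications.** 65F08, 65F10, 65F50, 68Q17

## 1. Introduction

Interior point methods and mixed finite element methods lead to linear systems with the matrix $\mathcal A$ below. These are often solved by a Krylov method with the constraint preconditioner $\mathcal P$:

$$
\mathcal A=\begin{bmatrix}A&B^T\\B&-C\end{bmatrix},\qquad
\mathcal P=\begin{bmatrix}G&B^T\\B&-C\end{bmatrix}.
\tag{1.1}
$$

Keller, Gould, and Wathen [15] determined the spectrum of $\mathcal P^{-1}\mathcal A$ for $C=0$. Dollar [11] did so for positive semidefinite $C$, and stressed that $G$ need not be definite, as happens with implicit factorizations [12]. These results say how well a given $G$ performs. They leave open how a good $G$ is to be found.

We study this question when $A$ is available only through products with vectors and $G$ must have a prescribed sparsity pattern. Without constraints, the target is the optimal preconditioner of a given sparsity pattern, introduced by Greenbaum and Rodrigue [13].

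If $A$ itself has the pattern, probing recovers it exactly [7], and the same technique is used to approximate blocks of saddle point matrices [19]. For approximation in the Frobenius norm, $O(s)$ products suffice when the pattern has $s$ entries per row [2]; see [17] for bounds adapted to each pattern. A small Frobenius error, however, does not give a good preconditioner.

The closest earlier work is by Jambulapati et al. [14]. They find a nearly optimal *nonnegative* combination of finitely many given positive semidefinite matrices. Up to logarithmic factors they use $\kappa_*^2$ products, or $\kappa_*^{3/2}$ for diagonal scaling, where $\kappa_*$ is the optimal condition number. This covers semidefinite diagonal $G$. It does not cover indefinite $G$, or even all positive definite tridiagonal matrices. The lower bounds of [4, 10] concern systems with no promise that a good sparse preconditioner exists.

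We show that the cost is governed by treewidth, the parameter that also governs sparse factorization. Section 2 fixes the setting. Section 3 gives an algorithm for every pattern, every $B$, and every semidefinite $C$, whose cost is linear in the treewidth for bounded $\kappa_*$, up to logarithms. Section 4 gives lower bounds for unconstrained patterns and for network constraints with small $C$. Section 5 identifies cases in which the bounds meet. For example, an $n\times n$ five-point matrix is recovered from five products. Yet solving a system that is only known to be spectrally within 1% of a five-point matrix can require order $\sqrt n$ products.

Several ingredients come from elsewhere. The continuation in section 3 is taken from [14], the update is modelled on Young's method [21], and the decomposition into local squares goes back to [1]. Colin de Verdière [6] discovered that large treewidth permits highly degenerate ground states, and this phenomenon underlies section 4. The crossing used there is a linear version of the planar crossover for circuits [16]. The Wishart argument follows [4], and testing the rank of a random matrix is used for lower bounds in [20].

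## 2. Constraint preconditioners

The following assumptions hold throughout.

- **A1** $A\in\mathbb R^{n\times n}$ is symmetric, $B\in\mathbb R^{m\times n}$ with $0\le m\le n$, $C\succeq0$ has rank $p$, and $\ker C\cap\ker B^T=\{0\}$.
- **A2** The columns of $N$ are a basis of $\{x:Bx\in\operatorname{range}C\}$, whose dimension is $d=n-m+p\ge1$.
- **A3** The reduced Hessian $H=N^T(A+B^TC^+B)N$ is positive definite.
- **A4** $\mathcal G$ is the space of all symmetric $n\times n$ matrices whose off-diagonal nonzeros lie on the edges of a given graph, the *pattern*.

Put $M(G)=N^T(G+B^TC^+B)N$, and call $G\in\mathcal G$ *admissible* if $M(G)\succ0$. The next result is from [15] for $p=0$ and from [11, Theorems 3.1 and 4.1] for $p>0$.

**Theorem 2.1.** *If $G$ is admissible, then $\mathcal P^{-1}\mathcal A$ has $2m-p$ eigenvalues equal to 1. Its remaining $d$ eigenvalues are those of $Hz=\lambda M(G)z$.*

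Write $\kappa(H,M)$ for the ratio of the extreme eigenvalues of this pencil. This ratio controls the projected conjugate gradient method [12]. We define

$$
\kappa_*=\inf\{\kappa(H,M(G)):G\text{ admissible}\}.
$$

For a right-hand side $(c,0)$, the first block of the solution is $x=Nz$, where $Hz=N^Tc$.

The *graph of $\mathcal P$* has vertices $x_1,\dots,x_n,y_1,\dots,y_m$. Its edges are those of the pattern together with those given by nonzeros of $B$ and $C$. A *tree decomposition* attaches a bag of vertices to each node of a tree, so that every edge lies in a bag and the bags containing any one vertex form a nonempty subtree. The *treewidth* is the least possible maximum bag size, minus one.

Our algorithms know $B$, $C$, $N$, and the pattern. They work in exact arithmetic and may choose their queries randomly and adaptively. Only products with $A$ are counted. A product with $H$ costs one of these.

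## 3. Constraint preconditioners for the case of small treewidth

In this section the algorithm is also given the following information.

- **B1** An upper bound $t$ on the treewidth of the graph of $\mathcal P$, and a bound $\bar\kappa\ge\kappa_*$.
- **B2** An admissible $G_0$ and positive numbers with $\lambda_0M(G_0)\preceq H\preceq\lambda_1M(G_0)$. We put $K_0=\lambda_1/\lambda_0$.

**Theorem 3.1.** *Assume A1–A4 and B1–B2. Let $0<\epsilon,\delta\le1$ and $\Lambda=\log\big(3(n+m)\bar\kappa K_0/(\epsilon\delta)\big)$. There is a randomized algorithm that makes*

$$
O\big(\epsilon^{-6}(t+\Lambda)\,\Lambda^4\,\bar\kappa^{3/2}\big)
$$

*products with $A$ and, with probability at least $1-\delta$, returns an admissible $G$ with $\kappa(H,M(G))\le(1+\epsilon)\kappa_*$.*

The algorithm works in the convex cone

$$
\mathcal K=\{X=N^T(G+\tau B^TC^+B)N:\ G\in\mathcal G,\ \tau\ge0,\ X\succeq0\}.
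$$

Treewidth enters only through the following lemma.

**Lemma 3.2.** *There are at most $2(n+m)$ subspaces of $\mathbb R^d$, each of dimension at most $4(t+1)$, such that every $X\in\mathcal K$ is a limit of sums of matrices $\xi\xi^T$ with each $\xi$ in one of these subspaces.*

*Proof.* Let $X$ correspond to $(G,\tau)$, and put $f(x,y)=x^TGx+\tau y^TCy$. The solutions of $Bx=Cy$ are $x=Nz$, $y=C^+BNz+y_0$ with $y_0\in\ker C$. On them $f=z^TXz\ge0$.

Take a rooted tree decomposition with bags of size at most $t+1$, at most two children per node, and at most $2(n+m)$ nodes. Each term of the $i$th equation of $Bx-Cy=0$ involves a variable that shares a bag with $y_i$. Assign the term to such a node.

For every node $\nu$ whose bag contains $y_i$, introduce a partial sum $s_{\nu i}$. Require it to equal the terms of equation $i$ assigned to $\nu$, plus the partial sums for $i$ at the children of $\nu$. At the highest node containing $y_i$, require also that $s_{\nu i}=0$. Write these equations as $E\omega=0$, where $\omega=(x,y,s)$. They say exactly that $Bx=Cy$ and that $s$ is a fixed linear function of $(x,y)$.

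Add to each bag the partial sums of its node and of that node's children. This is again a tree decomposition, with bags of size at most $4(t+1)$. Every equation, and every term of $f$, has its variables in one bag.

For $\mu>0$, the form $f+\mu\|\omega\|^2$ is positive definite on $\ker E$. Hence $f+\mu\|\omega\|^2+\rho\|E\omega\|^2$ is positive definite everywhere when $\rho$ is large. Apply Cholesky elimination, always eliminating a variable that occurs only in a leaf bag, and deleting a leaf when it has no such variable. All fill stays inside bags. The form is therefore a sum of squares of linear forms, each involving the variables of one bag.

Now substitute $x=Nz$, $y=C^+BNz$, and the corresponding $s$. Then $E\omega=0$, and the variables of each bag become linear forms in $z$. Their spans are the required subspaces, and they do not depend on $X$ or $\mu$. Let $\mu\to0$. $\square$

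Put $\theta=\epsilon/20$ and $\sigma=e^\theta$. Let $q$ be the least positive even integer with $d^{1/q}\le\sigma$. Let $H'$ be $H$ plus a known semidefinite matrix, and let $M\in\mathcal K$ be known and positive definite. With $S=M^{-1}H'$, define

$$
\alpha=\operatorname{tr}S^{-q},\qquad \beta=\operatorname{tr}S^{q},\qquad \Phi=(\alpha\beta)^{1/q},
$$

$$
a(X)=\frac{\operatorname{tr}(S^{-q}M^{-1}X)}{\alpha},\qquad
b(X)=\frac{\operatorname{tr}(S^{q}M^{-1}X)}{\beta}.
$$

These quantities are invariant under a simultaneous congruence of $H'$, $M$, and $X$. Moreover $a(M)=b(M)=1$, and

$$
\kappa(H',M)\le\Phi\le\sigma^2\kappa(H',M).
\tag{3.1}
$$

**Lemma 3.3.** *Suppose $\Phi\le4\bar\kappa$, and let $0<\delta'\le1/2$. For some $r=O\big(\theta^{-2}(t+\log((n+m)/\delta'))\big)$, we can use $O\big(rq\bar\kappa^{1/2}\log(q/\theta)\big)$ products to compute linear functionals $\hat a,\hat b$. With probability at least $1-\delta'$, these agree with $a,b$ to within a factor $\sigma$ on all of $\mathcal K$.*

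*Proof.* Let $\hat\Sigma$ be the average of $\xi\xi^T$ over $r$ independent Gaussian vectors with mean zero and covariance $\Sigma\succ0$. The singular values of an $r\times s$ standard Gaussian matrix lie in $\sqrt r\pm(\sqrt s+h)$ with probability at least $1-2e^{-h^2/2}$ [8, Theorem II.13]. Apply this on each subspace of Lemma 3.2, in a basis orthonormal for $\Sigma$, and take a union bound. After summing and taking limits we obtain, with probability at least $1-\delta'/2$,

$$
\sigma^{-1/4}\operatorname{tr}(X\Sigma)\le\operatorname{tr}(X\hat\Sigma)\le\sigma^{1/4}\operatorname{tr}(X\Sigma)
\qquad\text{for all }X\in\mathcal K.
\tag{3.2}
$$

If $z$ has covariance $M^{-1}$, then $S^{q/2}z$ has covariance $S^qM^{-1}$. Use $r$ such samples, and set $\hat\beta=\operatorname{tr}(M\hat\Sigma)$ and $\hat b(X)=\operatorname{tr}(X\hat\Sigma)/\hat\beta$. By (3.2), $\hat b$ is accurate to a factor $\sigma^{1/2}$, and $\hat\beta$ approximates $\beta$ to a factor $\sigma^{1/4}$.

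Put $\mu=\sigma\hat\beta^{1/q}$. Then $\lambda_{\max}(S)\le\mu\le\sigma^3\lambda_{\max}(S)$, so the spectrum of $S$ lies in $[\mu/(5\bar\kappa),\mu]$. Chebyshev approximation gives a polynomial $\pi$ of degree $O(\bar\kappa^{1/2}\log(q/\theta))$ such that $\lambda\pi(\lambda)$ is within a factor $\sigma^{1/(4q)}$ of 1 on this interval.

Fresh samples $\pi(S)^{q/2}z$ have covariance $\pi(S)^qM^{-1}$. In the semidefinite order, this is within a factor $\sigma^{1/4}$ of $S^{-q}M^{-1}$. Define $\hat a$ from these samples in the same way as $\hat b$. By (3.2) it is accurate to a factor $\sigma$. Each application of $S$ costs one product with $A$. $\square$

A *step* of the algorithm computes $\hat a$ and $\hat b$ and then considers the semidefinite program

$$
\text{maximize }\ \hat b(\Delta)-\sigma^3\hat a(\Delta)
\quad\text{subject to}\quad \Delta\in\mathcal K,\ \ \Delta\preceq M.
\tag{3.3}
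$$

This needs no further products with $A$. The step takes a feasible $\Delta$ that attains at least half the supremum, and replaces $M$ by $M+\gamma\Delta$, where $(1+\gamma)^q=\sigma$.

**Lemma 3.4.** *Suppose that $\hat a,\hat b$ are accurate as in Lemma 3.3. Then a step does not increase $\Phi$. Suppose also that some $M_*\in\mathcal K$ satisfies $H'\preceq M_*\preceq\kappa H'$ with $\kappa\le\sigma\bar\kappa$, and that $\Phi\ge\sigma^8\kappa$. Then the step decreases $\log\Phi$ by at least $\theta^2/(4q\bar\kappa)$.*

*Proof.* By congruence we may take $H'=I$, so that $S=M^{-1}$. Put $D=M^{-1/2}\Delta M^{-1/2}$, which satisfies $0\preceq D\preceq I$. The Lieb–Thirring inequality states that $\operatorname{tr}(U^{1/2}VU^{1/2})^q\le\operatorname{tr}(U^qV^q)$ for $U,V\succeq0$ [3, section IX.2]. Combining it with the convexity of $\lambda\mapsto(1+\gamma\lambda)^{\pm q}$ on $[0,1]$ gives

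$$
\operatorname{tr}(M+\gamma\Delta)^{\pm q}
\le\operatorname{tr}\big(M^{\pm q}(I+\gamma D)^{\pm q}\big)
\le\operatorname{tr}M^{\pm q}+(\sigma^{\pm1}-1)\operatorname{tr}(M^{\pm q-1}\Delta).
$$

Since $\log(1+h)\le h$, the quantity $q\log\Phi$ decreases by at least

$$
(1-\sigma^{-1})(b-\sigma a)(\Delta)\ \ge\ (1-\sigma^{-1})\,\sigma^{-1}(\hat b-\sigma^3\hat a)(\Delta)\ \ge\ 0.
\tag{3.4}
$$

For the second claim, take $\Delta_*=\beta^{-1/q}M_*/\kappa$. It is feasible in (3.3) because $\beta^{-1/q}\le\lambda_{\min}(M)$. The power mean inequality gives

$$
\frac{\operatorname{tr}M^{-q-1}}{\beta}\ge(\beta/d)^{1/q},\qquad
\frac{\operatorname{tr}M^{q-1}}{\alpha}\le(d/\alpha)^{1/q}.
$$

Hence $b(\Delta_*)\ge1/(\sigma\kappa)$ and $a(\Delta_*)\le\sigma/\Phi$. It follows that

$$
(\hat b-\sigma^3\hat a)(\Delta_*)\ge\sigma^{-1}(b-\sigma^5a)(\Delta_*)\ge\frac{\sigma^{-2}(1-\sig^{-1})}{\kappa}.
$$

Here $\sig=\sigma$. The chosen $\Delta$ attains at least half this value. So the decrease in (3.4) is at least $\sigma^{-3}(1-\sigma^{-1})^2/(2\kappa)\ge\theta^2/(4\bar\kappa)$. $\square$

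*Proof of Theorem 3.1.* Put $M_0=M(G_0)$ and $J=\lceil\log_2K_0\rceil$. Define

$$
H_j=H+2^{-j}\lambda_1M_0\quad(0\le j\le J),\qquad H_{J+1}=H.
$$

Then $\kappa(H_0,M_0)\le2$ and $H_{j+1}\preceq H_j\preceq2H_{j+1}$.

Let $\kappa=\sigma\kappa_*$. Some $M_*\in\mathcal K$ satisfies $H\preceq M_*\preceq\kappa H$. Adding $2^{-j}\lambda_1M_0$ to it gives an element of $\mathcal K$ with the same property for $H_j$.

Start from $M=M_0$. For $j=0,\dots,J+1$, perform $\lceil4q\bar\kappa/\theta^2\rceil$ steps with $H'=H_j$. Suppose that all estimates are accurate. We claim that every stage starts with $\Phi\le2\sigma^{10}\kappa<4\bar\kappa$ and ends with $\Phi\le\sigma^8\kappa$.

The starting bound holds for $j=0$ by (3.1). It implies the final bound by Lemma 3.4, because $\log(2\sigma^2)<1$. The final bound implies the next starting bound by (3.1) and $H_{j+1}\preceq H_j\preceq2H_{j+1}$. In particular, Lemma 3.3 applies at each step if the earlier steps were accurate. Choosing $\delta'$ to be $\delta$ divided by the number of steps gives the required probability.

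At the end $\kappa(H,M)\le\sigma^9\kappa_*\le(1+\epsilon)\kappa_*$. The matrix $M$ is represented by a pair $(G,\tau)$ with $\tau\ge1$, so $M=\tau M(G/\tau)$, and we return $G/\tau$.

Since $q=O(\Lambda/\epsilon)$, there are $O(\epsilon^{-3}\Lambda^2\bar\kappa)$ steps. Each uses $O(\epsilon^{-3}(t+\Lambda)\Lambda^2\bar\kappa^{1/2})$ products. $\square$

## 4. Constraint preconditioners for the case of large treewidth

A graph has a $k\times k$ *grid minor* if the grid with $k^2$ vertices can be obtained from it by deletions and contractions. The *incidence matrix* of a connected network means its node–arc incidence matrix with one row removed. We consider three cases, each with an associated integer $u$.

- **C1** $m=0$ and the pattern has a $k\times k$ grid minor. Here $u=\lfloor(k-10)/6\rfloor$.
- **C2** $G$ is diagonal and $B$ is the incidence matrix of a connected network with a $k\times k$ grid minor. Here $u=\lfloor(k-10)/6\rfloor$.
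- **C3** $G$ is diagonal and $B$ is the incidence matrix of the complete network on $m+1$ nodes. Here $u=m-1$.

**Theorem 4.1.** *There is an absolute constant $c_0$ with the following property. Let $K\ge2$, $0<\eta\le1$, and $\chi=(nK/\eta)^{c_0}$. Assume one of C1–C3, and fix any $C\succeq0$ with $\|C\|\le1/\chi$. Suppose that, for every $A$ satisfying*

$$
\kappa_*\le1+\eta,\qquad \chi^{-1}M(I)\preceq H\preceq\chi M(I),
\tag{4.1}
$$

*a randomized algorithm performs one of the following tasks with probability at least $2/3$:*

- *(a) return a matrix $\hat M\succ0$, sparse or not, with $\kappa(H,\hat M)\le K$;*
- *(b) given $c$, return $\hat z$ with $\|\hat z-z\|_H\le\frac12\|z\|_H$, where $Hz=N^Tc$.*

*Then in the worst case it makes more than $u/8-1$ products with $A$. In cases C1 and C2 this exceeds $k/48-2$.*

We may assume $u\ge8$. The proof places an arbitrary dense matrix of order $u$ inside a problem that satisfies (4.1). Set

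$$
\ell=10^{-9}/(K^2u),\qquad \zeta=\eta/12,\qquad
\mathcal Y=\{Y=Y^T\in\mathbb R^{u\times u}:\ \ell I\preceq Y\preceq101u^2I\}.
$$

A quantity is *polynomially bounded* if it is at most an absolute power of $nK/\eta$. Linear coordinates are *tame* if the change of coordinates and its inverse have polynomially bounded norms. For quadratic forms, $f\approx_\zeta g$ means $e^{-\zeta}g\le f\le e^\zeta g$.

**Lemma 4.2.** *Let $g(v,w)$ be a quadratic form whose matrix has norm at most $L$, and suppose $g(v,0)\ge\lambda\|v\|^2$ with $\lambda>0$. If a quadratic form $h$ satisfies $h(w)\ge\rho\|w\|^2$, where $\rho\ge4L^2/(\zeta^2\lambda)+2L/\zeta$, then*

$$
g(v,w)+h(w)\approx_\zeta g(v,0)+h(w).
$$

*Proof.* We have

$$
|g(v,w)-g(v,0)|\le2L\|v\|\|w\|+L\|w\|^2\le\tfrac\zeta2\big(\lambda\|v\|^2+\rho\|w\|^2\big),
$$

and $1\pm\zeta/2$ lies in $[e^{-\zeta},e^\zeta]$. $\square$

A *signed Laplacian* on a graph is a form $\sum_{ij}g_{ij}(\psi_i-\psi_j)^2$, summed over the edges, with weights of either sign. We regard it as a form on the vertex functions that vanish at one chosen vertex. On a complete graph every form is a signed Laplacian. Indeed, if $v_i=\varphi_i-\varphi_0$, then

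$$
v^TYv=\sum_{i=1}^u\Big(\sum_{j=1}^uY_{ij}\Big)(\varphi_i-\varphi_0)^2-\sum_{1\le i<j\le u}Y_{ij}(\varphi_i-\varphi_j)^2.
\tag{4.2}
$$

Negative weights allow a grid to imitate a complete graph.

**Lemma 4.3.** *Let $\Gamma$ be a connected graph with at most $n+1$ vertices and a $(6u+9)\times(6u+9)$ grid minor. There are tame coordinates $(v,v')$ on its vertex functions, with $v\in\mathbb R^u$, and a polynomially bounded diagonal matrix $R\succeq I$ with the following property. For each $Y\in\mathcal Y$, some signed Laplacian $g$ on $\Gamma$ with polynomially bounded weights satisfies*

$$
g\approx_{2\zeta}v^TYv+v'^TRv'.
$$

*Proof. A planar array of crossings.* For $0\le i,j\le u$, let cell $(i,j)$ consist of the lattice point $\mathrm c=(2j+1,2i+1)$ and its left, right, bottom, and top neighbours $\mathrm l,\mathrm r,\mathrm b,\mathrm t$. Adjacent cells share one of these neighbours. Join $\mathrm c$ to all four, and add the edges $\mathrm{lb}$, $\mathrm{lt}$, and $\mathrm{br}$. Call the resulting graph $\Gamma_0$.

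This graph lies in a grid of side $2u+3$ with at most one diagonal added in each unit square. Any such graph is a minor of the grid of three times the side. To see this, divide the larger grid into $3\times3$ blocks. For each diagonal, consider the junction of its four blocks, and transfer the corner vertex of a block not on the diagonal to one of the two blocks on it. All blocks stay connected, side neighbours stay adjacent, and the diagonal neighbours become adjacent. Thus $\Gamma_0$ is a minor of $\Gamma$.

*Coordinates on $\Gamma_0$.* In each cell define the residuals

$$
r_1=2\psi_{\rm c}-\psi_{\rm l}-\psi_{\rm b},\qquad
r_2=2\psi_{\rm c}-\psi_{\rm l}-\psi_{\rm t},\qquad
r_3=2\psi_{\rm c}-\psi_{\rm b}-\psi_{\rm r}.
$$

In cells with $i=j$, define also $r_0=\psi_{\rm l}-\psi_{\rm b}$. Collect all residuals in a vector $r$. Let $\varphi_i$ be the value of $\psi_{\rm l}$ in cell $(i,0)$, and put $v_i=\varphi_i-\varphi_0$ for $1\le i\le u$.

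Observe that

$$
\psi_{\rm r}-\psi_{\rm l}=r_1-r_3,\qquad \psi_{\rm t}-\psi_{\rm b}=r_1-r_2.
$$

The first identity recovers the left and right values along row $i$ from $\varphi_i$. The residual $r_0$ and the second identity then recover the bottom and top values along column $i$. Finally, $r_1$ recovers the centres. Each value minus $\varphi_0$ is thus a combination of the entries of $(v,r)$ with coefficients of modulus at most 2. There are $3(u+1)^2+2u+1$ entries, one fewer than the number of vertices. So $(v,r)$ are tame coordinates.

*The form on $\Gamma_0$.* If $r=0$, the difference across the edge $\mathrm{lb}$ of cell $(i,j)$ is $\varphi_i-\varphi_j$. By (4.2), some signed Laplacian $g_1$ with polynomially bounded weights has $g_1(v,0)=v^TYv$.

The form $\|r\|^2$ is also a signed Laplacian on $\Gamma_0$. This is clear for $r_0^2$, while

$$
r_1^2=2(\psi_{\rm c}-\psi_{\rm l})^2+2(\psi_{\rm c}-\psi_{\rm b})^2-(\psi_{\rm l}-\psi_{\rm b})^2,
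$$

and $r_2^2$ and $r_3^2$ are similar. Lemma 4.2 gives a polynomially bounded $\rho_1\ge1$, independent of $Y$, such that

$$
g_2:=g_1+\rho_1\|r\|^2\approx_\zeta v^TYv+\rho_1\|r\|^2.
$$

*Transfer to $\Gamma$.* Since $\Gamma$ is connected, we may choose the connected branch sets of the minor $\Gamma_0$ so that they partition its vertices. Fix a root and a spanning tree in each set. Compute $(v,r)$ from the values at the roots, and let $r'$ list the differences across all tree edges. Then $(v,r,r')$ are tame coordinates.

Move each weight of $g_2$ to an edge of $\Gamma$ that joins the corresponding branch sets. The resulting form $g_3$ satisfies $g_3(v,r,0)=g_2(v,r)$. Lemma 4.2 gives a polynomially bounded $\rho_2\ge1$, independent of $Y$, with

$$
g_3+\rho_2\|r'\|^2\approx_\zeta g_2+\rho_2\|r'\|^2.
$$

The left side is a signed Laplacian on $\Gamma$. Take $v'=(r,r')$ and $R=\operatorname{diag}(\rho_1I,\rho_2I)$. $\square$

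**Lemma 4.4.** *In each of the cases C1–C3 there are tame coordinates $(v,v',w)$ on $\mathbb R^n$, with $v\in\mathbb R^u$ and $w=Bx$, a polynomially bounded diagonal $R\succeq I$, and a polynomially bounded $\rho\ge1$, all independent of $Y$ and $C$, with the following property. If $Y\in\mathcal Y$, $\|C\|\le1/\rho$, and $A$ is defined by*

$$
x^TAx=v^TYv+v'^TRv',
\tag{4.3}
$$

*then $M(G)\approx_{3\zeta}H$ for some $G\in\mathcal G$.*

*Proof.* The matrices $H$ and $M(G)$ represent the forms $x^TAx+w^TC^+w$ and $x^TGx+w^TC^+w$ on the subspace $w\in\operatorname{range}C$. On this subspace $w^TC^+w\ge\rho\|w\|^2$.

*Case C1.* Add a vertex adjacent to every vertex of the pattern, and fix its value at zero. Every signed Laplacian of the new graph has its matrix in $\mathcal G$. Apply Lemma 4.3.

*Case C2.* Partition the nodes into connected branch sets for the $k\times k$ grid. Choose a spanning tree in each set and one representing arc for each grid edge. Let $x_{\rm o}$ denote the entries of $x$ on all other arcs.

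Fix a spanning tree of the grid. The values of $x$ on the arcs representing the edges outside this tree extend uniquely to a circulation on the grid. That circulation consists of the differences, across edges, of a function $\psi$ on the faces that vanishes on the outer face.

The coordinates $(\psi,x_{\rm o},w)$ are tame. Each entry of $\psi$ is a signed sum of entries of $x$. Conversely, $\psi$ and $x_{\rm o}$ determine $x$ outside a spanning tree of the network, and the remaining entries are signed sums of these values and of entries of $w$.

The dual graph of the grid is connected and contains a $(k-1)\times(k-1)$ grid. Apply Lemma 4.3 to it, and place the resulting weights $g_e$ on the representing arcs. When $x_{\rm o}=0$ and $w=0$, the representing arcs carry the circulation defined by $\psi$. In that case $\sum_eg_ex_e^2$ equals the signed Laplacian $g(\psi)$.

Now apply Lemma 4.2 with $h=\rho\|x_{\rm o}\|^2+w^TC^+w$. The required $G$ has entries $g_e$ on representing arcs, zero on the trees of the branch sets, and $\rho$ elsewhere. We append $x_{\rm o}$ to $v'$ and $\rho I$ to $R$.

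*Case C3.* Up to orientation, $B=[\,D\ \ I\,]$, where $D$ is the full node–arc matrix of the complete graph on nodes $0,\dots,u$. Split $x=(f,f')$ accordingly, and write $f=D^T\varphi+f_0$ with $Df_0=0$. Put $v_i=\varphi_i-\varphi_0$, and let $v'$ be orthonormal coordinates of $f_0$.

Since $DD^T=mI-\mathbf 1\mathbf 1^T$, the coordinates $(v,v',w)$ are tame. When $w=0$ we have

$$
\|v'\|^2=\|f\|^2-\|f'\|^2/m,
$$

and the right side is a diagonal form in $x$. When $v'=0$, identity (4.2) expresses $v^TYv$ as a diagonal form in $f$. Lemma 4.2 therefore gives a polynomially bounded diagonal $G$ with $x^TGx\approx_\zeta v^TYv+\rho_1\|v'\|^2$ on $\ker B$, where $\rho_1\ge1$ is independent of $Y$. Apply Lemma 4.2 once more, with $h=w^TC^+w$. $\square$

**Lemma 4.5.** *Let $F$ be an $s\times u$ standard Gaussian matrix, where $u\ge8$. Suppose an algorithm makes $T\le u/8$ adaptive products with $F^TF$. Then its output distributions for $s=u$ and $s=u-1$ are at total variation distance at most $14^{-1/2}$.*

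*Proof.* Fix the random choices of the algorithm. Take an orthonormal basis that starts with the direction of its first query. By rotational invariance, in this basis

$$
F^TF=\begin{bmatrix}\xi&\sqrt\xi\,g^T\\\sqrt\xi\,g&gg^T+F'^TF'\end{bmatrix}.
$$

Here $\xi$ is chi-squared with $s$ degrees of freedom, $g$ is a standard Gaussian vector, $F'$ is an $(s-1)\times(u-1)$ standard Gaussian matrix, and the three are independent.

Reveal $(\xi,g)$. This answers the first query, and each later query can be answered using one product with $F'^TF'$. By induction, the output is a function of independent pairs $(\xi_j,g_j)$, $1\le j\le T$, and the function is the same for both values of $s$. Only the law of $\xi_j$ depends on $s$; it has $s-j+1$ degrees of freedom.

Let $\Psi$ be the digamma function. For $i\ge3$, the two relative entropies between the chi-squared laws with $i$ and $i-1$ degrees of freedom sum to

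$$
\tfrac12\big(\Psi(i/2)-\Psi((i-1)/2)\big)\le\frac1{i-1},
$$

because $\Psi'(h)\le2/h$ for $h\ge1$. The total relative entropy is therefore at most $T/(u-T)\le1/7$. Pinsker's inequality completes the proof. $\square$

*Proof of Theorem 4.1.* Define $A$ by (4.3). A product with $A$ requires one product with $Y$. The reduced Hessian represents

$$
v^TYv+v'^TRv'+w^TC^+w,\qquad w\in\operatorname{range}C.
\tag{4.4}
$$

Let $Y\in\mathcal Y$. If $c_0$ is large enough that $\chi\ge\rho$, Lemma 4.4 gives $\kappa_*\le e^{6\zeta}\le1+\eta$. The coordinates are tame and $w^TC^+w\ge\|w\|^2$. So (4.4) is within a polynomially bounded factor of $\|x\|^2+w^TC^+w$, uniformly in $C$. Thus (4.1) holds for large enough $c_0$.

Either task now yields $(Y^{-1})_{11}$ to within a factor $K$, at the cost of at most one more product.

For task (a), restrict $\hat M$ to the subspace $v'=0$, $w=0$. This gives $\hat Y$ with $\kappa(Y,\hat Y)\le K$. One product gives $Y_{11}$, and the estimate is $\hat Y_{11}(\hat Y^{-1})_{11}/Y_{11}$.

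For task (b), choose $c$ so that $c^Tx=v_1$. Then $\|z\|_H^2=(Y^{-1})_{11}$, and $c^TN\hat z=z^TH\hat z$ lies between $1/2$ and $3/2$ times this number.

Take $Y=F^TF+\ell I$, with $F$ as in Lemma 4.5. Markov's inequality for $\|F\|_F^2$ shows that $Y\in\mathcal Y$ with probability at least $0.99$.

If $s=u$, then $((F^TF)^{-1})_{11}$ is the inverse squared distance from the first column of $F$ to the span of the others. That distance is the modulus of a standard normal variable. Hence $(Y^{-1})_{11}\le10^4$ with probability at least $0.99$.

If $s=u-1$, then $F$ has a unit null vector $\nu$ that is uniform on the sphere. The density of $\nu_1$ is at most $\sqrt{u/(2\pi)}$, so $\nu_1^2\ge10^{-4}/u$ with probability at least $0.99$. In that event $(Y^{-1})_{11}\ge\nu_1^2/\ell\ge10^5K^2$.

Comparing the estimate with $5\cdot10^4K$ therefore identifies $s$, in each case, with probability at least $0.99\cdot\frac23-0.01=0.65$. This requires total variation distance at least $0.3>14^{-1/2}$. If the algorithm made at most $u/8-1$ products, this would contradict Lemma 4.5. $\square$

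## 5. Consequences and examples

Let $n\ge2$ and $\chi=(4n)^{c_0}$. For given $B$, $C$, and pattern, consider all $A$ with $\kappa_*\le2$ and $\chi^{-1}M(I)\preceq H\preceq\chi M(I)$. Let $Q$ be the least number of products that suffices to find, for each such $A$ and with probability at least $2/3$, an admissible $G$ with $\kappa(H,M(G))\le2\kappa_*$.

**Corollary 5.1.** *Suppose either that $m=0$ and $\Gamma$ is the pattern, or that $G$ and $C$ are diagonal, $\|C\|\le1/\chi$, and $B$ is the incidence matrix of a connected network $\Gamma$. Let $t$ be the treewidth of $\Gamma$. Then, for absolute constants $c_1,c_2>0$,*

$$
c_1t^{1/10}-2\le Q\le c_2(t+\log n)\log^4n.
$$

*If $\Gamma$ is planar, the lower bound improves to $c_1t-2$. The same holds if $\Gamma$ excludes any fixed minor, with $c_1$ depending on that minor.*

*Proof.* In the network case, the graph of $\mathcal P$ is a subgraph of a subdivision of $\Gamma$, so its treewidth is at most $\max(t,2)$. The upper bound is then Theorem 3.1.

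A graph of treewidth $t$ has a grid minor of side $\Omega(t^{1/10})$ [5]. The side can be taken to be $\Omega(t)$ for planar graphs [18] and for graphs excluding a fixed minor [9]. Apply Theorem 4.1 with $K=4$ and $\eta=1$. $\square$

So, for any family of problems of these two kinds, polylogarithmically many products suffice if and only if the treewidth is polylogarithmic.

**Corollary 5.2.** *If $G$ is diagonal, then $Q=O((m+\log n)\log^4n)$ for all $B$ and $C$ satisfying A1–A2. In case C3 with $\|C\|\le1/\chi$, we have $Q>(m-9)/8$.*

*Proof.* The bags $\{y_1,\dots,y_m,x_j\}$ show that the treewidth is at most $m$. Apply Theorems 3.1 and 4.1. $\square$

*Example 5.1 (banded and five-point patterns).* Let $m=0$. For any fixed bandwidth, $Q=O(\log^5n)$. For the five-point pattern on a square grid,

$$
\sqrt n/48-2\le Q=O(\sqrt n\log^4n).
$$

By Theorem 4.1, the lower bound persists for every $\eta>0$. At $\eta=0$, when $A$ itself has the pattern, five probing vectors recover it.

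*Example 5.2 (the price of an indefinite block).* Let $B$ be the incidence matrix of a square grid, which is the discrete divergence on a staggered mesh. Let $C=0$ and let $G$ be diagonal. At bounded optimal condition number and polynomial conditioning, a nearly best *semidefinite* $G$ can be found with polylogarithmically many products [14]. When $G$ may be indefinite, as in [11], Corollary 5.1 shows that the cost is $\sqrt n$ up to logarithmic factors.

## 6. Conclusions

A nearly optimal sparse $(1,1)$ block, of any inertia, can be found with a number of products that is linear in the treewidth of the preconditioner, up to logarithms and for bounded $\kappa_*$. This dependence is necessary for planar patterns without constraints, and for planar or complete networks with diagonal $G$ and small diagonal $C$. In those cases the lower bound applies even to solving a single system, so the existence of an excellent sparse preconditioner does not by itself make a matrix-free solve cheap.

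Three limitations remain. For general graphs the two bounds in Corollary 5.1 are only polynomially related. We do not claim that the exponent $3/2$ of $\bar\kappa$ is optimal. Finally, we have counted only products with $A$, in exact arithmetic. Each step also solves the semidefinite program (3.3), and we have not tested the method numerically.
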